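# UNIVERSALITY OF THE MOSHE–NEUBERGER–SHAPIRO ENSEMBLE FOR POLYNOMIAL COMMUTATOR ACTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The squared commutator in the Moshe–Neuberger–Shapiro ensemble is replaced by a fixed polynomial in it with positive leading coefficient, and the Gaussian potential by a general one. The joint law of all $N$ levels is shown to approach, in total variation, that of free fermions at finite temperature with an explicitly renormalized coupling, provided the degeneracy parameter of the Fermi gas is $o(N^{1/3})$. For this coupling the exponent $1/3$ cannot be improved.

---

A random matrix model is useful to the extent that its level statistics do not depend on the details of its weight. For Wigner–Dyson statistics this independence is well understood. Much less is known for statistics lying between those of Wigner–Dyson and Poisson.

Moshe, Neuberger and Shapiro$^{[1]}$ obtained such statistics from a $U(N)$ invariant ensemble, by coupling a Hermitian matrix $H$ to a Haar unitary $U$ through $b\,\mathrm{Tr}[U,H][U,H]^\dagger$. The levels are then distributed as trapped free fermions at finite temperature. They guessed that a universality class would result from adding further invariant functions of $U$ and $H$ to the exponent.

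The fermion gas has since been studied in detail. In the harmonic trap, its local limits were proved by Johansson$^{[2]}$ in the grand canonical ensemble and by Liechty and Wang$^{[3]}$ at fixed $N$. Its mesoscopic fluctuations were found by Johansson and Lambert$^{[4]}$. Dean, Le Doussal, Majumdar and Schehr$^{[5]}$ derived the bulk kernel in general traps by physical arguments. Circular$^{[6]}$ and orthogonal$^{[7]}$ variants are also known. In these works the link with the matrix model of Ref. [1] needs an exponent exactly quadratic in the commutator. We know of no earlier result without that restriction.

We show here that the equivalence with free fermions survives when the restriction is dropped. After a Fourier transform, the commutator action becomes a signed, interacting weight for the fermion momenta. Its interacting part may be large, but it is almost constant on the momenta that occur.

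Fix a real polynomial $G$ of degree $r\ge1$ with positive leading coefficient. No convexity or smallness is assumed. Let $b>0$, and let $V$ be measurable with $0<\int e^{-V}<\infty$. Both may depend on $N$. The ensemble is
$$
P(H)\propto e^{-\mathrm{Tr}V(H)}\int dU\,\exp\Big\{-N\,\mathrm{Tr}\,G\Big(\frac bN[U,H][U,H]^\dagger\Big)\Big\}. \tag{1}
$$
Ref. [1] is the case $G(y)=y$, $V(x)=x^2$.

Put $\Phi(x)=G(x^2)$, and let $E_0$ be the average over traceless Hermitian $N\times N$ matrices $M$ with weight $e^{-N\mathrm{Tr}\Phi(M)}$. Define
$$
\sigma^2=\frac{N}{N^2-1}E_0\mathrm{Tr}M^2,\qquad b_*=\frac b{2\sigma^2}. \tag{2}
$$
As $N\to\infty$, $\sigma^2$ tends to the second moment of the equilibrium measure of $\Phi$ (Lemma 1). We compare the law $P$ of the levels of (1) with
$$
P_*(x)\propto\prod_jw(x_j)\,\det\big(e^{-b_*(x_j-x_k)^2}\big),\qquad w=e^{-V}\Big/\!\int e^{-V}. \tag{3}
$$
This is the position law of $N$ noninteracting fermions whose one-particle Boltzmann operator $\mathcal L$ has kernel $\sqrt{w(x)w(y)}\,e^{-b_*(x-y)^2}$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $\mathcal L$ sum to one. We measure the degeneracy of the gas by
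$$
A=-\log\sum_{k>N}\lambda_k. \tag{4}
$$
For $V=x^2$, Mehler's formula gives $A=\beta N$ with $\cosh\beta=1+1/(2b_*)$. This is the parameter that plays the role of the conductance in Ref. [1].

**Theorem 1.** *There is a constant $C$, depending only on $G$, such that for all $N\ge2$, $b$ and $V$,*
$$
d_{TV}(P,P_*)\le C\,\frac{(A+\log N)^{3/2}}{\sqrt N}. \tag{5}
$$
*In particular, the distance tends to zero for $V=x^2$ if $b/N^{4/3}\to\infty$, and for any fixed continuous $V$ if $b/N^{5/3}\to\infty$. For $G(y)=y^2$ and $V=x^2$ there is a sequence $b\asymp N^{4/3}$, that is $A\asymp N^{1/3}$, along which it does not tend to zero.*

When the bound tends to zero, every limit theorem in distribution for the fermions, at any scale, also holds for (1). In particular all three regimes of Ref. [1] persist.

**Theorem 2.** *Let $V$ be fixed, continuous and bounded below, with $e^{-V}$ integrable, and let $E\in\mathbb R$. The levels of (1) have the following limits in distribution.*

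*(i) Let $V=x^2$ and $N^{4/3}\ll b\ll N^2$. Put $r_N=\sqrt{2N}(1+4b_*)^{-1/4}$ and fix $|u|<1$. The points $\frac{2N\sqrt{1-u^2}}{\pi r_N}(x_j-ur_N)$ converge to the sine process.*

*(ii) If $b/N^2\to\infty$, the points $N(x_j-E)$ converge to a Poisson process of intensity $w(E)$.*

*(iii) If $b_*/N^2\to\gamma\in(0,\infty)$, the points $N(x_j-E)$ converge to the determinantal process with kernel*
$$
K_E(u,u')=\int\frac{dk}{2\pi}\,\frac{e^{ik(u-u')}}{1+e^{k^2/(4\gamma)+V(E)-\mu}}, \tag{6}
$$
*where $\mu$ is fixed by $\int K_E(0,0)\,dE=1$.*

We first check the special cases in Theorem 1. For $V=x^2$ we have $A\le N/\sqrt{b_*}$. For continuous $V$, $w$ is bounded below on $[0,1]$. Apply the min-max principle to the first $k$ Dirichlet modes of that interval, with Jensen's inequality in Fourier space. This gives $\lambda_k\ge c_Vb_*^{-1/2}e^{-\pi^2k^2/(4b_*)}$, and hence $A\le C_V(1+N^2/b_*)$.

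We now turn to (5). For $r=1$ one has $P=P_*$ by the computation of Ref. [1], so let $r\ge2$. Constants $c,C>0$ depend only on $G$ unless indicated, and $\mathrm{tr}$ is the normalized trace. Put
$$
a=A+\log N,\qquad \epsilon=a^{3/2}N^{-1/2}.
$$
We may assume that $N$ is large and that $\epsilon\le1$, so $a\le N^{1/3}$. We rescale the levels so that $b_*=1/2$, which does not change $A$.

Let $M$ have law $E_0$, let $\xi$ be an independent standard normal variable, and set
$$
Y=\frac{\sqrt N}{\sigma}M+\frac{\xi}{\sqrt N}\,\mathbf 1,\qquad \varphi(p)=E\,e^{i\sum_jp_jY_{jj}}. \tag{7}
$$
The density $f$ of $Y$ is an invariant Schwartz function. Since $[U,H][U,H]^\dagger=(UHU^\dagger-H)^2$, the integrand in (1) is proportional to $f(UHU^\dagger-H)$.

Write $I_n(X,M)=\int_{U(n)}e^{i\mathrm{Tr}XUMU^\dagger}dU$, identify vectors with diagonal matrices, and let $\Delta$ be the Vandermonde determinant. Fourier inversion, as used for Horn's problem$^{[8]}$, gives
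$$
\int dU f(UxU^\dagger-x)\propto\int\varphi(p)\,|I_N(p,x)|^2\Delta(p)^2dp .
$$
The Harish-Chandra–Itzykson–Zuber formula$^{[9]}$ states that $I_N(p,x)\propto\det(e^{ip_jx_k})/(\Delta(p)\Delta(x))$. Hence $P$ is proportional to
$$
W(x)=\frac1{N!}\prod_jw(x_j)\int\varphi(p)\,\big|\det(e^{ip_jx_k})\big|^2\,\bar dp,\qquad \bar dp=\prod_j\frac{dp_j}{\sqrt{2\pi}}. \tag{8}
$$
Replacing $\varphi$ by $e^{-|p|^2/2}$ gives the right side of (3), which we call $W_*$.

For $p\in\mathbb R^n$ let $D_n(p)=\det(\hat w(p_j-p_k))$, where $\hat w(u)=\int e^{iux}w(x)dx$. Then $0\le D_n\le1$. Put $Z_n=\int e^{-|p|^2/2}D_n\,\bar dp$, so that $Z_N=\int W_*$. Integrating over $x$ by Andréief's identity, we see that (5) follows if some real number $T_*$ satisfies
$$
\int\big|e^{-T_*}\varphi(p)-e^{-|p|^2/2}\big|\,D_N(p)\,\bar dp\le C\epsilon Z_N. \tag{9}
$$
The difficulty is that $\varphi$ is an oscillatory integral, exponentially small on the relevant momenta, and we need it with small relative error. We use three lemmas, concerning $M$, $I_n$ and the momenta.

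For $0\le\tau\le N$, let $E_\tau$ be the average $E_0$ reweighted by $e^{-\tau\mathrm{Tr}M^2}$. Denote the eigenvalues of $M$ by $\mu_j$.

**Lemma 1.** *There are $C_0\ge1$ and $c_0>0$ such that, with $\Xi=\sum_{|\mu_j|>C_0}\mu_j^{2r}$ and for every fixed bounded Lipschitz function $\phi$,*
$$
E_\tau e^{2c_0N\Xi}\le C,\qquad E_\tau\exp\big|\mathrm{Tr}\phi(M)-E_\tau\mathrm{Tr}\phi(M)\big|\le C_\phi. \tag{10}
$$
*Moreover, $\sigma^2$ has the positive limit stated after (2).*

*Proof.* Put $\Psi=\Phi+\tau x^2/N$. First drop the trace constraint, where the argument is standard$^{[10,11]}$. Let $\psi_k$ be the orthonormal functions for the weight $e^{-N\Psi+u\phi}$, $|u|\le1$. A real polynomial $\pi$ of degree at most $N$ satisfies $\pi(x)^2\le(C|x|)^{2N}\int_{-1}^1\pi^2$ for $|x|\ge1$. So, for $C_0$ large,
$$
\psi_k(x)^2\le e^{-cNx^{2r}}\qquad(k\le N,\ |x|\ge C_0-1).
$$
For $h\ge0$, the mean of $\prod_j(1+h(\mu_j))$ is at most $\exp\int h\sum_{k<N}\psi_k^2$. This gives the first bound in (10), with threshold $C_0-1$. By the Christoffel–Darboux formula,
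$$
\mathrm{Var}\,\mathrm{Tr}\phi\le\|\phi'\|_\infty^2\int x^2\psi_N^2\le C_\phi
$$
for each $u$. Integrating twice in $u$ gives the second bound.

To restore the constraint, let $E'$ be the unconstrained average at $u=0$. Write $M=M_0+s/N$ with $s=\mathrm{Tr}M$. Since $s$ has mean zero and bounded variance, $|s|\le C_1$ with probability at least $1/2$ for some $C_1$. For $F\ge0$,
$$
E_\tau F=\frac{E'[\rho F(M_0)]}{E'\rho},\qquad \rho=1_{|s|\le C_1}\,e^{N\mathrm{Tr}\Psi(M)-N\mathrm{Tr}\Psi(M_0)}.
$$
For bounded $v$,
$$
N\mathrm{Tr}\Psi(M+v/N)=N\mathrm{Tr}\Psi(M)+v\,\mathrm{Tr}\Psi'(M)+O(1+\mathrm{tr}M^{2r}).
$$
Each fixed exponential moment of $\mathrm{tr}M^{2r}$ is bounded. By translation invariance of $dM$ and the Cauchy–Schwarz inequality, the same holds for $\pm\mathrm{Tr}\Psi'(M)$. Therefore $E'\rho^2\le C$ and $E'[\rho^{-1};|s|\le C_1]\le C$, and the latter implies $E'\rho\ge c$. Thus
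$$
E_\tau F\le C\,E'[F(M_0)^2;|s|\le C_1]^{1/2}.
$$
On this event the eigenvalues of $M$ and $M_0$ differ by at most $C_1/N$, and (10) follows. The two means of $\mathrm{Tr}\phi$ also differ by $O(1)$. Convergence to the equilibrium measure under $E'$ then gives the limit of $\sigma^2$. ∎

Differentiation in $\tau$ now shows that $|E_\tau\mathrm{Tr}\phi-E_0\mathrm{Tr}\phi|\le C_\phi\tau$, and that
$$
\Lambda(\tau):=\log E_0e^{-\tau(\mathrm{Tr}M^2-E_0\mathrm{Tr}M^2)}\quad\text{obeys}\quad\Lambda(0)=\Lambda'(0)=0,\quad 0\le\Lambda''\le C. \tag{11}
$$

The next lemma is a tool and is not claimed as new. A stronger expansion is the main statement of a preprint of Novak$^{[12]}$. We prove the form we need, so as not to depend on it. The first step adapts the Schwinger–Dyson method of Collins, Guionnet and Maurel-Segala, with loop weights of the kind used by Chatterjee$^{[13]}$.

**Lemma 2.** *Fix $0<\delta<1$. For large $n$ and traceless Hermitian $X,M$ with $\|X\|\|M\|\le n^{1-\delta}$,*
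$$
I_n(X,M)=\exp\Big\{-\frac{\mathrm{Tr}X^2\,\mathrm{Tr}M^2}{2(n^2-1)}+\mathcal H\Big\},\qquad
\mathcal H=\sum_{k=3}^5i^kn^{2-k}Q_k+O\Big(\frac{\mathrm{tr}X^6\,\mathrm{tr}M^6}{n^4}+\frac1n\Big). \tag{12}
$$
*Here $Q_k$ is a real polynomial in the $\mathrm{tr}X^j$ and $\mathrm{tr}M^j$, homogeneous of degree $k$ in each of $X$ and $M$, with coefficients bounded in $n$. In particular,*
$$
\mathrm{Re}\,\mathcal H\le Cn^{-2}\,\mathrm{tr}X^4\,\mathrm{tr}M^4+C. \tag{13}
$$

*Proof.* Until the last step, let $X,M$ be any complex diagonal matrices of norm at most one. Put $M_U=UMU^\dagger$ and $F_n(z)=\int e^{z\mathrm{Tr}XM_U}dU$.

We first bound the Taylor coefficients of $\log F_n(nt)$ up to a given order $d$. Let $\langle\cdot\rangle$ be the normalized average with weight $e^{nt\mathrm{Tr}XM_U}$, viewed as a power series modulo $t^d$. Call $B=X^{u_1}M_U^{v_1}\cdots X^{u_k}M_U^{v_k}$ a word of length $k$. Write $B_{<i}$, $B_{\le i}$, $B_{>i}$ for the corresponding products of its $k$ blocks. If $\Pi$ is a product of normalized traces of words, Haar invariance gives
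$$
\langle\Pi\,\mathrm{tr}B\rangle=\Big\langle\Pi\Big[\sum_{i=1}^k\mathrm{tr}(B_{<i}X^{u_i})\,\mathrm{tr}(M_U^{v_i}B_{>i})-\sum_{i=1}^{k-1}\mathrm{tr}B_{\le i}\,\mathrm{tr}B_{>i}+t\,\mathrm{tr}(B[M_U,X])\Big]\Big\rangle+\eta\langle\Pi'\rangle. \tag{14}
$$
Here $\eta=n^{-2}$. Each word of length $l$ in $\Pi$ contributes $2l$ signed terms to $\Pi'$, in which it is merged with $B$ into one word of length $k+l$ or $k+l-1$. To obtain (14), apply the derivation $M_U\mapsto[e_{ij},M_U]$ to $B_{ij}\Pi e^{nt\mathrm{Tr}XM_U}$, sum over the matrix units $e_{ij}$, and integrate.

Set
$$
L=16\sum_{j\le d}\frac1j,\qquad t_0=\frac1{8L^2},\qquad\eta_0=\frac1{8Ld^2},\qquad\omega_k=\frac{L^{2k-1}}k.
$$
Give weight $t_0$ to $t$, weight $\eta_0$ to $\eta$, weight $\omega_k$ to the trace of a word of length $k$, and weight one to $\mathrm{tr}X^j$ and $\mathrm{tr}M^j$. Weights multiply, and define an $\ell^1$ norm on formal sums of monomials.

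Start from $\mathrm{tr}XM_U$, and apply (14) repeatedly to one word in each monomial that still contains a word. The total length of the words is at most one plus the power of $t$, hence at most $d$. The four groups of terms in (14) have norms at most $1/8$, $1/8$, $1/4$ and $1/4$ times that of the monomial they replace. This follows from
$$
\sum_{i=1}^{k-1}\frac{\omega_i\omega_{k-i}}{\omega_k}=\frac2L\sum_{j<k}\frac1j,\qquad \frac{L^2}2\le\frac{\omega_{k+1}}{\omega_k}\le L^2,\qquad\frac{\omega_{k+l}}{\omega_k\omega_l}\le Lk.
$$
So the part containing words tends to zero in norm, and the rest converges with norm at most $L$. For fixed $n,d$ with $n^{-2}\le\eta_0$, evaluation is continuous in this norm. Since $\partial_t\log F_n(nt)=n^2\langle\mathrm{tr}XM_U\rangle$, we obtain
$$
[t^k]\log F_n(nt)=n^2Q_k(\mathrm{tr}X^j,\mathrm{tr}M^j;\eta),\qquad\|Q_k\|\le t_0^{-k}\qquad(k\le d). \tag{15}
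$$
Each $Q_k$ is real and has the stated homogeneity.

Next we exclude zeros. Take $d=\lfloor n/(\log n)^{2/3}\rfloor$. For large $n$ we have $\eta_0\ge4n^{-2}$ and $d\log(8/t_0)\le n$. The character expansion$^{[14]}$ reads
$$
F_n(z)=\sum_{\ell(\lambda)\le n}z^{|\lambda|}s_\lambda(X)s_\lambda(M)\prod_{i=1}^n\frac{(n-i)!}{(\lambda_i+n-i)!}.
$$
For $|x|=|y|=1$, let $F^{x,y}_{n-1}$ be the same formal series with $n-1$ in place of $n$, evaluated at the power sums $\mathrm{Tr}X^j-x^j$ and $\mathrm{Tr}M^j-y^j$. Equation (15) for size $n-1$ applies to it, because the first $d$ power sums of $n-1$ variables are algebraically independent.

In passing from $F_n$ to $F_{n-1}^{x,y}$, the normalized power sums change by $O(1/n)$ and $\eta$ changes by $O(n^{-3})$. Also $|Q_k|\le(4/t_0)^k$ when the normalized power sums have modulus at most 2 and $|\eta|\le\eta_0$. Cauchy's estimate therefore bounds $[t^k]\log(F_{n-1}^{x,y}(nt)/F_n(nt))$ by $Cn(4/t_0)^k$ for $k\le d$. Exponentiating this majorant at $t=t_0/8$ gives
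$$
\big|[t^k]\,F^{x,y}_{n-1}(nt)/F_n(nt)\big|\le e^{Cn}\qquad(k\le d). \tag{16}
$$

With $h_l$ the complete symmetric polynomials, define
$$
\mathsf E_{jk}(s)=\sum_{l\ge0}\frac{n^l}{l!}h_{l-j}(sX)\,h_{l-k}(sM),\qquad0\le j,k<n.
$$
By the Cauchy–Binet and Jacobi–Trudi formulas, $\det\mathsf E=F_n(ns^2)\prod_{l<n}n^l/l!$. Also $\|\mathsf E\|\le e^{Cn}$ for $|s|\le1/2$. Subtracting $(sx)^j$ from the power sums replaces $h_l$ by $h_l-sx\,h_{l-1}$. A second use of Cauchy–Binet therefore gives, with $j'=n-1-j$,
$$
\sum_{j,k}(sx)^{j'}(sy)^{k'}(\mathsf E^{-1})_{kj}=\frac{(n-1)!}{n^{n-1}}\,\frac{F_{n-1}^{x,y}(ns^2)}{F_n(ns^2)}. \tag{17}
$$

We claim that the Taylor coefficients of $(\mathsf E^{-1})_{kj}$ up to order $d$ are bounded by $e^{Cn}$. If $j'+k'\le d$, this follows from (16) and (17) by taking Fourier coefficients in $x$ and $y$.

If $j'+k'>d$, write $\mathsf E=\mathsf E_0+\mathsf E_1$, where $\mathsf E_0$ contains the terms $l<n$. The $(j,k)$ entries of $\mathsf E$ and $\mathsf E_0$ are $O(s^{|j-k|})$. By the Neumann series, so are those of their inverses. The entries of $\mathsf E_1$ are $O(s^{j'+k'+2})$, hence so are those of $\mathsf E^{-1}-\mathsf E_0^{-1}=-\mathsf E^{-1}\mathsf E_1\mathsf E_0^{-1}$. It therefore suffices to bound $\mathsf E_0^{-1}$. Now $\mathsf E_0$ is $\mathrm{diag}(n^l/l!)$ between two triangular Toeplitz matrices. Their inverses have as entries the elementary symmetric polynomials of $-sX$ and $-sM$. So the coefficients of $\mathsf E_0^{-1}$ are at most $n4^n$, and the claim holds.

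Let $\Gamma$ be the Taylor polynomial of $\mathsf E^{-1}$ of degree $d$. By the Schwarz lemma,
$$
\|\mathsf E\Gamma-1\|\le e^{Cn}(2|s|)^d<1\qquad(|s|\le n^{-\delta/4}),
$$
because $d\log n\gg n$. Thus $F_n(nt)\ne0$ for $|t|\le n^{-\delta/2}$.

On this disc $\log|F_n(nt)|\le n^2$, so the Borel–Carathéodory inequality gives $|[t^k]\log F_n(nt)|\le2n^{2+k\delta/2}$. For $|t|\le n^{-\delta}$, the terms with $k>k_0=\lceil6/\delta\rceil$ thus sum to $O(1/n)$. For the others use (15) with $d=k_0$.

Finally, apply this to $X/\|X\|$ and $M/\|M\|$, with $t=i\|X\|\|M\|/n$. The linear term vanishes. The quadratic term is given by the Haar variance $\mathrm{Tr}X^2\mathrm{Tr}M^2/(n^2-1)$ of $\mathrm{Tr}XM_U$. By Hölder's inequality $|Q_k|\le C\,\mathrm{tr}|X|^k\,\mathrm{tr}|M|^k$, which bounds the terms $6\le k\le k_0$ as in (12) and also gives (13). ∎

We come to the momenta. For $n\le N$, let $\nu_n$ be the probability measure $Z_n^{-1}e^{-|p|^2/2}D_n\,\bar dp$. We have $Z_n=n!\,e_n(\lambda)$, where $e_n$ is the elementary symmetric function, and $ne_n\ge e_{n-1}\sum_{k\ge n}\lambda_k$. Therefore
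$$
Z_n\ge e^{-A}Z_{n-1},\qquad Z_N\ge e^{-NA}. \tag{18}
$$
Put $R_0=4\sqrt a$. Fix a smooth, odd, compactly supported $\chi$ with $|\chi(u)|\le|u|$ and $\chi(u)=u$ on $[-1,1]$. Let $f_k(u)=R_0^k\chi(u/R_0)^k$, and define
$$
\Theta(p)=\sum_{|p_j|>R_0}p_j^2,\qquad\Omega(p)=\sum_{k=1}^4\frac{R_0^{4-k}}N\Big|\sum_jf_k(p_j)-E_{\nu_N}\sum_jf_k(p_j)\Big|.
$$

**Lemma 3.** *For $n\le N$ and each fixed $s>0$,*
$$
E_{\nu_n}[e^{\Theta/4};\Theta>0]\le CN^{-3},\qquad E_{\nu_N}e^{s\Omega/\epsilon}\le C_s. \tag{19}
$$

*Proof.* By Fischer's inequality, deleting momenta can only increase $D_n$. With (18), this bounds the $m$-point correlation function of $\nu_n$ by $e^{am}\prod_{j\le m}e^{-p_j^2/2}$. Hence
$$
E_{\nu_n}e^{\Theta/4}\le\exp\Big(e^a\int_{|u|>R_0}e^{-u^2/4}du\Big)\le1+CN^{-3}.
$$
Since $e^{\Theta/4}\ge2$ when $\Theta>0$, the first bound follows.

For the second we use a theorem of Borcea, Brändén and Liggett$^{[15]}$. If subsets of a fixed size are weighted by the principal minors of a positive semidefinite matrix, the inclusion events of any two distinct points are negatively correlated.

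Tilt $\nu_N$ by $e^{u\sum f_k(p_j)}$, where $|u|\|f_k''\|_\infty\le1/2$. Passing to the limit from finite grids, we find that its correlation functions satisfy $\kappa(p,q):=\rho_1(p)\rho_1(q)-\rho_2(p,q)\ge0$. Since the number of points is fixed,
$$
\mathrm{Cov}\Big(\sum g(p_j),\sum h(p_j)\Big)=\frac12\iint(g(p)-g(q))(h(p)-h(q))\,\kappa(p,q)\,dp\,dq.
$$
The function $D_N$ is invariant under a common shift of the momenta. Integration by parts in that direction shows that this covariance equals $N$ for $g(p)=p-uf_k'(p)$ and $h(p)=p$. As $g'\ge1/2$, we get $\mathrm{Var}\sum p_j\le2N$, and then $\mathrm{Var}\sum f_k(p_j)\le2N\|f_k'\|_\infty^2$.

The logarithm of the moment generating function of the centered sum is therefore at most $Nu^2\|f_k'\|_\infty^2$. Take $u=\pm4sR_0^{4-k}/(N\epsilon)$, which is allowed for large $N$, and apply Hölder's inequality. ∎

We can now prove (9). Put $R=N^{3/8}$ and $\ell(u)=\min(u^2,\sqrt N|u|)$. With a constant $C_2\ge16$ chosen below, split $\mathbb R^N$ into three regions:

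- the *inner* region, where $\sum\ell(p_j)\le C_2Na$ and all $|p_j|\le R$;
- the *mixed* region, where $\sum\ell(p_j)\le C_2Na$ and some $|p_j|>R$;
- the *outer* region, where $\sum\ell(p_j)>C_2Na$.

The set $\{\Theta=0\}$ lies in the inner region. By (19), the Gaussian term of (9) contributes at most $CN^{-3}Z_N$ off this set.

Consider the inner region. Let $m_k=N^{-1}\sum p_j^k$, let $\hat p_j=p_j-m_1$, and let $\hat m_k$ be the moments of $\hat p$. Here $m_2\le C_2a$, and
$$
\hat m_4\le Ca^2+CR^2\Theta/N,\qquad\hat m_6\le Ca^3+CR^4\Theta/N. \tag{20}
$$
By (7), $\varphi(p)=e^{-Nm_1^2/2}E_0I_N(\sqrt N\hat p/\sigma,M)$. The event $\|M\|>N^{1/10}$ has probability $O(e^{-cN^{7/5}})$ by (10). Off this event Lemma 2 applies with $\delta=1/50$.

The quartic term $q$ of $\mathcal H$ is bilinear in $(\hat m_4,\hat m_2^2)$ and $(\mathrm{tr}M^4,(\mathrm{tr}M^2)^2)$, with bounded coefficients. Let $\phi_k(x)$ be $x^k$ with $x$ clipped to $[-C_0,C_0]$. Let $\bar q(p)$ be $q$ with each $\mathrm{tr}M^k$ replaced by $E_0\mathrm{tr}\phi_k(M)$. Define
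$$
\tau=\frac{N^2\hat m_2}{2\sigma^2(N^2-1)}\le Ca,\qquad T(p)=\Lambda(\tau)+\bar q(p).
$$
The choice (2) makes $\tau E_0\mathrm{Tr}M^2=N\hat m_2/2$. Hence
$$
\varphi(p)=e^{-|p|^2/2+T(p)}\,E_\tau\big[e^{\mathcal H-\bar q};\|M\|\le N^{1/10}\big]+O(e^{-cN^{7/5}}). \tag{21}
$$

We claim that the expectation in (21) is $1+O(\epsilon)$ when $\Theta=0$, and is always $O(e^{\Theta/16})$. If $\Xi>0$ then $\Xi\ge1$, and (13) and (20) give
$$
\mathrm{Re}\,\mathcal H-\bar q\le C\hat m_4(1+\Xi/N)+C\le Ca^2+\Theta/16+C\sqrt N\,\Xi.
$$
By (10), this event contributes $O(e^{\Theta/16-cN})$.

On the event $\Xi=0$, put $\zeta=\sum_{k=2}^5|\mathrm{Tr}\phi_k(M)-E_\tau\mathrm{Tr}\phi_k(M)|$. Then $|q-\bar q|\le C\hat m_4\min(1,(\zeta+a)/N)$. With (12) and (20), this gives
$$
|\mathrm{Re}\,\mathcal H-\bar q|\le C\epsilon^2(1+\zeta)+\Theta/16.
$$
Every monomial of $Q_3$ and $Q_5$ contains $\mathrm{tr}M^3$ or $\mathrm{tr}M^5$. These have modulus at most $\zeta/N$, because $\Phi$ is even. So when $\Theta=0$ we also have $|\mathrm{Im}\,\mathcal H|\le C\epsilon(1+\zeta)$. The claim follows from the exponential moments of $\zeta$ in (10).

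It remains to see that $T$ is nearly constant. By (19) there is a point $p^*$ with $\Theta(p^*)=0$ and $\Omega(p^*)\le C\epsilon$. Set $T_*=T(p^*)$, so that $|T_*|\le Ca^2$. Recall that $\hat m_4=m_4-4m_1m_3+6m_1^2m_2-3m_1^4$. Using (11), the bounds $m_1^2\le m_2\le Ca$ at both points, and $|m_3(p^*)|\le Ca^{3/2}$, we find
$$
|T(p)-T_*|\le C\sum_{k=1}^4R_0^{4-k}|m_k(p)-m_k(p^*)|\le C(\Omega(p)+\epsilon)+\Theta/16. \tag{22}
$$
In the last step, replacing $p_j^k$ by $f_k(p_j)$ costs at most $CR^2\Theta/N$.

By (19), (21) and (22), the set $\{\Theta=0\}$ contributes at most $C\epsilon Z_N$ to (9). The rest of the inner region contributes at most
$$
CZ_N\,E_{\nu_N}[e^{C\Omega+\Theta/8};\Theta>0]\le CN^{-3/2}Z_N.
$$
The additive error in (21) integrates to $O((2R)^Ne^{-cN^{7/5}})$. This is negligible, since $e^{T_*}Z_N\ge e^{-2Na}\ge e^{-2N^{4/3}}$.

For the other two regions we shift contours. Let $J$ be a set of $m$ indices, and let $n=N-m$. Denote by $p'$, $Y'$, $M'$ what is left after deleting these indices. Then
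$$
|\varphi(p)|\le e^{-c\sum_{j\in J}\ell(p_j)}\,E\big[e^{c_0N\Xi}\,|I_n(p',Y')|\big]. \tag{23}
$$

To prove this, note that invariance under $U(n)$ gives $\varphi(p)=E[e^{i\sum_Jp_jY_{jj}}I_n(p',Y')]$. Replace $Y$ by $Y+iS$, where $S$ is diagonal and supported on $J$, with $S_{jj}=c'\,\mathrm{sgn}(p_j)\min(|p_j|,\sqrt N)$. This leaves $Y'$ unchanged. It shifts $\xi$ by $i\,\mathrm{Tr}S/\sqrt N$ and $M$ by $iS_0$, where $S_0=\sigma(S-\mathrm{tr}S)/\sqrt N$. For small $c'$ we have $\|S_0\|\le1$.

The term of $\mathrm{Tr}\Phi(M+iS_0)$ linear in $S_0$ is imaginary. In the higher terms write $M=M_1+M_2$, with $\|M_1\|\le C_0$ and $\mathrm{Tr}M_2^{2r}=\Xi$. Each such term has at least two factors $S_0$ and some number $l\le2r-2$ of factors $M_2$. By Hölder's inequality it is at most $C\,\Xi^{l/(2r)}(\mathrm{Tr}S_0^2)^{1-l/(2r)}$. Young's inequality then gives
$$
|f(Y+iS)|\le f(Y)\,e^{C\mathrm{Tr}S^2+c_0N\Xi}.
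$$
The shift also produces the factor $e^{-c'\sum_J\ell(p_j)}$, while $\mathrm{Tr}S^2\le c'^2\sum_J\ell(p_j)$. Taking $c'$ small proves (23).

In the outer region let $J$ contain all indices. By (10) and (23), the integral of $|\varphi|$ there is at most $C^Ne^{-cC_2Na/2}$. For $C_2$ large this is at most $e^{-3Na}$, which is negligible.

In the mixed region take $J=\{j:|p_j|>R\}$, so that $1\le m\le CN^{7/12}$ and $|p'|^2\le C_2Na$. The modulus of $I_n(p',Y')$ is unchanged when both arguments are made traceless. Let $\hat M'$ be the traceless part of $M'$. Since $\mathrm{Tr}M=0$,
$$
\mathrm{Tr}\hat M'^2\ge\mathrm{Tr}M^2-3\sum_{j\in J}(M^2)_{jj}\ge\mathrm{Tr}M^2-3(C_0^2m+\Xi),\qquad\mathrm{Tr}\hat M'^4\le16\,\mathrm{Tr}M^4.
$$
Apply (12) and (13) on the event $\|M\|\le N^{1/10}$. The coefficient of $-\mathrm{Tr}\hat M'^2$ is $\tau'=N|\hat p'|^2/(2\sigma^2(n^2-1))$. It satisfies $\tau'\le Ca$ and $\tau'E_0\mathrm{Tr}M^2\ge|\hat p'|^2/2$. The total coefficient of $\Xi$ stays below $2c_0N$. So (10), (11) and (23) give
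$$
|\varphi(p)|\le e^{-c\sum_J\ell(p_j)}\Big[e^{Cam+Ca^2+C\hat m_4(p')-|\hat p'|^2/2}+Ce^{-cN^{7/5}}\Big].
$$
The second term is negligible as before.

For the first, use $D_N(p)\le D_n(p')$ and enlarge the domain of $p'$ to $\|\hat p'\|_\infty\le2R$, $|m_1(p')|\le R$. The integrand does not depend on $m_1(p')$. At the cost of a factor $R\sqrt n$, we may therefore restrict to $|m_1(p')|\le n^{-1/2}$. There $|\hat p'|^2\ge|p'|^2-1$ and $C\hat m_4(p')\le C'a^2+\Theta(p')/4$. By (18) and (19), the integral over $p'$ is at most $Z_Ne^{Cam+Ca^2}$.

Each momentum in $J$ contributes a factor at most $e^{-cR^2}$, and there are at most $N^m$ choices of $J$. Since $R^2=N^{3/4}\gg a^2$, the total is at most $Z_Ne^{-cN^{3/4}}$, even after multiplication by $e^{-T_*}$. This proves (9), and hence (5). It also shows that
$$
\int W\Big/\!\int W_*=e^{T_*}(1+O(\epsilon)). \tag{24}
$$

We next prove the last assertion of Theorem 1. Let $\Phi=x^4$ and $V=x^2$. In the rescaled units $w\propto e^{-\theta x^2}$, where $\theta$ is the original value of $1/(2b_*)$. Thus $\cosh\beta=1+\theta$. Let $\theta$ range over $[\theta_0,2\theta_0]$ with $\theta_0=\alpha N^{-4/3}$, so that $A\sim N\sqrt{2\theta}$. Fix $\alpha>0$ so small that the error in (24) is at most $1/2$. The logarithm $\mathcal F(\theta)$ of the ratio (24) is then $T_*+O(1)$.

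Suppose that $d_{TV}(P,P_*)\to0$ uniformly on this interval. With $\Sigma=\sum x_j^2$,
$$
\mathcal F(\theta+h)-\mathcal F(\theta)=\log\big(E_Pe^{-h\Sigma}/E_{P_*}e^{-h\Sigma}\big).
$$
The fermion partition function with weight $e^{-\theta x^2}$ is proportional to $e^{-\beta N^2/2}\prod_{k\le N}(1-e^{-k\beta})^{-1}$. Its logarithm has second $\theta$-derivative $O(N^{4/3}\theta_0^{-2})$. So for $h=\theta_0/\lceil N^{2/3}\rceil$, the variable $e^{-h(\Sigma-E_{P_*}\Sigma)}$ is bounded in $L^2(P_*)$, and its mean is at least one. Truncating it at a large constant shows that $\mathcal F(\theta+h)\ge\mathcal F(\theta)-o(1)$. Summing over the steps,
$$
\mathcal F(2\theta_0)-\mathcal F(\theta_0)\ge-o(N^{2/3}). \tag{25}
$$

We now estimate $T_*$ directly. The measure $\nu_N$ is again a harmonic Fermi gas at inverse temperature $\beta$, with squared oscillator length $2\theta/\sinh\beta\sim\beta$. Its highest occupied level exceeds $N-1$ by a sum of independent geometric variables with ratios $e^{-k\beta}$, $k\le N$. This sum has $L^2$ norm $O(\beta^{-1}\log N)=o(N)$. In oscillator units, level $k$ has second moment $k+\frac12$ and fourth moment $\frac32(k^2+k+\frac12)$. By (19) and the choice of $p^*$, it follows that $\hat m_2\sim A/2$ and $\hat m_4\sim2\hat m_2^2$ at $p^*$.

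For traceless matrices, the large $n$ limit of $Q_4$ is known$^{[9,14]}$:
$$
4Q_4\to\big(\mathrm{tr}X^4-2(\mathrm{tr}X^2)^2\big)\big(\mathrm{tr}M^4-2(\mathrm{tr}M^2)^2\big)-(\mathrm{tr}X^2)^2(\mathrm{tr}M^2)^2.
$$
Hence $\bar q(p^*)=-(\frac14+o(1))\hat m_2^2$.

To bound $\Lambda''=\mathrm{Var}_\tau\mathrm{Tr}M^2$, we use the Brascamp–Lieb inequality$^{[16]}$. For a density $e^{-\mathcal U}$ on a convex set with $\mathcal U''>0$, it states that $\mathrm{Var}F\le E\langle\nabla F,(\mathcal U'')^{-1}\nabla F\rangle$. Apply it to the ordered eigenvalues with $\sum\mu_j=0$. The derivative of $\mathrm{Tr}M^2$ in a direction $v$ is
$$
g=2\sum_j\mu_jv_j=\frac1N\sum_{i,j}(\mu_i-\mu_j)(v_i-v_j).
$$
By the Cauchy–Schwarz inequality, the Hessian in this direction is at least
$$
12N\sum_j\mu_j^2v_j^2+\sum_{i\ne j}\frac{(v_i-v_j)^2}{(\mu_i-\mu_j)^2}\ge\Big(3+\frac1{2\,\mathrm{tr}M^4+6(\mathrm{tr}M^2)^2}\Big)g^2.
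$$
The equilibrium density$^{[17]}$ for $x^4$ is $\frac2\pi(x^2+2\varrho)\sqrt{4\varrho-x^2}$, with $\varrho=12^{-1/2}$. So $\mathrm{tr}M^4\to1/4$ and $(\mathrm{tr}M^2)^2\to4/27$ in probability, uniformly for $\tau\le Ca$ by Lemma 1. Therefore $\Lambda''\le25/93+o(1)$ in this range, while $\sigma^4\to4/27$.

Since $\tau\sim\hat m_2/(2\sigma^2)$ and $\hat m_2^2\sim N^2\theta/2$, we conclude that
$$
\mathcal F(2\theta_0)-\mathcal F(\theta_0)\le\frac14\Big(\frac{25/93}{8/27}-1+o(1)\Big)\frac{N^2\theta_0}2\le-cN^{2/3}.
$$
This contradicts (25), and completes the proof of Theorem 1.

By Theorem 1, it is enough to prove Theorem 2 for $P_*$. The limiting kernels are those of Refs. [1–3,5]. We give the argument because we need it at fixed $N$, for general $V$ and in the full range (i).

Consider the grand canonical ensemble with operator $z\mathcal L$, where $z$ makes the mean particle number equal to $N$. It is determinantal with kernel $K=z\mathcal L(1+z\mathcal L)^{-1}$. Its particle number $\mathcal N$ is a sum of independent Bernoulli variables with means $n_k=z\lambda_k/(1+z\lambda_k)$. Conditioning on $\mathcal N=N$ gives $P_*$.

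Suppose that $\mathrm{Var}\,\mathcal N\to\infty$ and that the rescaled density is locally bounded. Then the conditioning does not affect local limits. Indeed, let $\phi\ge0$ be a continuous, compactly supported function of the rescaled levels. Reweighting by $e^{-\sum\phi}$ replaces $\mathcal L$ by $e^{-\phi/2}\mathcal Le^{-\phi/2}$, whose eigenvalues satisfy $\lambda_k'\le\lambda_k$. By Jensen's inequality,
$$
\sum_k|n_k-n_k'|\le\sum_k\log\frac{1+z\lambda_k}{1+z\lambda_k'}=-\log Ee^{-\sum\phi}\le E\sum\phi=O(1).
$$
So the mean and variance of $\mathcal N$ change by $O(1)$. For Bernoulli sums of variance $v$, point probabilities agree with the normal density up to a uniform error$^{[18]}$ $O(1/v)$. The probability of $\mathcal N=N$ therefore changes by a factor $1+o(1)$. This factor is exactly the ratio of the canonical and grand canonical means of $e^{-\sum\phi}$.

In case (i) the eigenfunctions of $\mathcal L$ are Hermite functions. The $n_k$ form a Fermi step at $k\sim N$ of width $1/\beta$, with $1\ll1/\beta\ll N$. Hence $\mathrm{Var}\,\mathcal N\asymp1/\beta\to\infty$. Moreover $K=\sum_{k\ge1}(n_k-n_{k+1})K_k$, where $K_k$ is the GUE kernel of size $k$. The weights concentrate on $k=N(1+o(1))$ with exponential tails, and $|K_k|\le C\sqrt k$ in oscillator units. The bulk limit of the GUE kernel$^{[10]}$ gives the sine kernel.

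In case (ii), $\|\mathcal L\|\le\|w\|_\infty\sqrt{\pi/b_*}=o(1/N)$. Hence $z\sim N$, $\|K\|\to0$ and $\mathrm{Var}\,\mathcal N\sim N$. Since $(1-o(1))z\mathcal L\le K\le z\mathcal L$, the rescaled density tends to $w(E)$. The Laplace functional $\det(1-(1-e^{-\phi})K)$ therefore tends to that of the Poisson process.

In case (iii), use the variable $u=N(x-E)$ and absorb constants into a chemical potential $\mu$. Then $z\mathcal L=BB^\dagger$, where
$$
B=e^{(\mu-V(E+u/N))/2}\,e^{-N^2\hat k^2/(8b_*)},\qquad\hat k=-i\partial_u.
$$
For fixed $\mu$, the operators $B^\dagger B$ are uniformly bounded and converge strongly to $e^{\mu-V(E)-\hat k^2/(4\gamma)}$. The rows of $B$ converge in $L^2$. So the kernel of $K=B(1+B^\dagger B)^{-1}B^\dagger$ converges pointwise to (6), and its diagonal is at most a constant times $e^{\mu-V}$.

By dominated convergence, the mean of $\mathcal N/N$ tends to $\int K_E(0,0)\,dE$. This is continuous and strictly increasing in $\mu$, with range $(0,\infty)$. Thus the chemical potential that gives mean $N$ converges to the stated $\mu$, and the kernels converge along this sequence as well. Doubling $z$ raises the mean of $\mathcal N$ by an amount of order $N$. It raises it by at most $\mathrm{Var}\,\mathcal N$, because $\frac{2y}{1+2y}-\frac y{1+y}\le\frac y{(1+y)^2}$. So the variance diverges, and Theorem 2 follows.

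These results confirm the guess of Ref. [1] for the exponents (1), and not for every invariant function of $U$ and $H$. We have not treated traces that mix further powers of $H$ with the commutator, terms in higher powers of $U$, or the orthogonal and symplectic classes. The threshold $b\asymp N^{4/3}$ concerns the joint law of all levels, compared at the coupling (2). It does not say that local GUE statistics fail below it.

To summarize, as long as $A=o(N^{1/3})$, a polynomial commutator action affects the joint law of the levels at large $N$ only through the single number $\sigma^2$. For the Gaussian potential this range includes a GUE regime, the whole critical regime and the Poisson regime.
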